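# THE DIMENSION-FREE COST OF BLACK-BOX MONTE CARLO FOR RARE DEFAULTS IN GAUSSIAN CREDIT PORTFOLIOS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study portfolios in which an obligor defaults when a centered Gaussian field with finitely many factors exceeds a level $u\ge\sigma$, where $\sigma$ is the largest standard deviation. Cost is the number of scenarios in which the critical level of the event is evaluated. For every homogeneous field, we estimate the probability of at least one default to relative error $\varepsilon$ at cost $O((u/\sigma)^{14}\varepsilon^{-2})$. The bound does not depend on dimension, smoothness, or the numbers of obligors and factors. For an arbitrary field whose expected supremum has a known bound $M<u$, any increasing default event of probability $0<p\le 1/e$ costs $p^{-M/u}$, and the event of at least one default costs $p^{-M/(2u-M)}$. These two bounds hold up to $\varepsilon^{-2}$ and a polynomial in $\log(1/p)$ and $u/(u-M)$. We prove that both exponents are optimal in the worst case among black-box algorithms.

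## 1 INTRODUCTION

### 1.1 Default events in a latent random field

Let $T$ index the obligors of a portfolio, finite or infinite. In the Gaussian copula model, obligor $t$ defaults when

$$f(t)=\langle a(t),Z\rangle>u,$$

where $Z$ is a standard Gaussian vector of $m$ factors. Idiosyncratic terms count as factors, and unequal default probabilities below $1/2$ are absorbed into the lengths of the loadings $a(t)$. Write $A_u=\{t:f(t)>u\}$ for the default set and $\sigma=\sup_T|a(t)|$.

An *increasing event* has the form $\{A_u\in\mathcal U\}$, where the family $\mathcal U$ is closed under taking supersets, contains $T$, and does not contain $\emptyset$. Examples are $k$ or more defaults, a loss above a threshold, and the failure of a bank after monotone contagion. The *critical level* of the event is

$$F=\sup\{v:A_v\in\mathcal U\}.\tag{1}$$

For a loss event, $F$ is a weighted quantile of the field. For the *first default* event $\{A_u\neq\emptyset\}$, it is $\sup_Tf$, and we write $w(u)$ for the probability. The expected loss given at least one default is an explicit integral divided by $w(u)$, so it needs no separate treatment.

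Blanchet, Liu, and Yang (2010) sought estimators that remain efficient for very large and highly correlated portfolios. They embedded the portfolio in a $\beta$-Hölder field on a $d$-dimensional set and estimated $w(u)$ with relative second moment $O(u^{4d/\beta})$. We ask what can be achieved with no such embedding, and for events other than the first default.

Suppose $u\ge\sigma$. The table gives numbers of evaluations of $F$ that suffice to estimate the probability $p$ of the event to relative error $\varepsilon$. Here $M$ is a known upper bound on $E\sup_Tf$, $C$ is an absolute constant, and $\Pi=(2u\log(1/p)/(u-M))^C$.

| Event | Further assumptions | Cost |
|---|---|---|
| first default | $f$ homogeneous | $C(u/\sigma)^{14}\varepsilon^{-2}$ |
| first default | $M<u$, $\ 0<p\le1/e$ | $p^{-M/(2u-M)}\,\Pi\,\varepsilon^{-2}$ |
| any increasing event | $M<u$, $\ 0<p\le1/e$ | $p^{-M/u}\,\Pi\,\varepsilon^{-2}$ |

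All three bounds come from one Markov chain estimator (Theorems 6 and 9). No algorithm that sees the portfolio only through $F$ has a smaller worst-case exponent in the second or third row (Theorem 11). Under the randomized exponential time hypothesis, full knowledge of the loadings improves the third exponent by at most a constant factor (Theorem 12).

### 1.2 Earlier work

For $w(u)$, Adler, Blanchet, and Liu (2012) obtain polynomial cost for Hölder fields, with a degree that depends on $d/\beta$. Li and Liu (2015) obtain cost bounded in $u$ when the correlation has a regularly varying local expansion, with constants that depend on the field. When the loadings are listed explicitly, the method of Karp, Luby, and Madras (1989) is polynomial in the number of obligors. These methods remain preferable for one fixed regular field or a portfolio of moderate size. Our bounds are uniform over all fields of a class.

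For large losses, Glasserman, Kang, and Shahabuddin (2008) prove logarithmic efficiency with fixed numbers of factors and obligor types. Deo and Murthy (2021) do so for black-box, asymptotically homogeneous losses in fixed dimension. The closest dimension-free result that we know is that of Vence-Nogueira (2026): sampling a Gaussian measure tilted by a $\lambda$-Lipschitz function takes $\Theta(\lambda e^{\lambda^2/8})$ evaluations. That proof also pairs a transport path with a hidden-direction lower bound. Its exponent is set by the Lipschitz constant, whereas ours are set by the expected supremum. Gaussian width was used as a measure of complexity in large deviations by Eldan (2018).

Our estimator combines flat-histogram weights (Berg and Neuhaus 1992), Crank–Nicolson proposals (Cotter et al. 2013), and regeneration (Geyer and Thompson 1995). The homogeneous case uses the isoperimetric method of Lovász and Simonovits (1993). Transitive symmetry and log-concavity also appear in the spin glass work of Chen, Ho, and Issa (2026). The general case uses canonical paths (Diaconis and Stroock 1991), built by rescaling the Föllmer drift, a device related to that of Eldan and Lee (2018).

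Section 2 gives the conditions and two known tools. Section 3 constructs and analyzes the estimator. Section 4 proves the lower bounds, and Section 5 gives examples.

## 2 SETTING AND PRELIMINARIES

Let $\gamma$ be the law of $Z$ on $\mathbb R^m$, let $\Phi$ be the standard normal distribution function, and let $\bar\Phi=1-\Phi$. Put $h(x)=\sup_T\langle a(t),x\rangle$. We regard $F$ as a function of the factors and write

$$B_v=\{x:F(x)>v\},\qquad p=\gamma(B_u).$$

The letter $C$ denotes absolute constants that may change between occurrences. We always assume Condition 1, together with either Condition 2 or Condition 3.

1. We have $0<\sigma\le u$, and for all $x,y\in\mathbb R^m$ and $c\ge0$,
$$F(cx)=cF(x),\qquad F(x+y)\le F(x)+h(y).$$
2. A number $M$ with $Eh(Z)\le M<u$ is known, and $0<p\le1/e$. We write $r=M/u\in[0,1)$.
3. We have $F=h$, the value $\sigma$ is known, and the field is *homogeneous*: its covariance is invariant under a transitive group of permutations of $T$. We write $b=u/\sigma$.

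The two relations in Condition 1 make $F$ a $\sigma$-Lipschitz function. The critical level (1) satisfies both, because adding $y$ to the factors raises no obligor by more than $h(y)$. Moreover $\{F>u\}\subset\{A_u\in\mathcal U\}\subset\{F\ge u\}$. The set $\{F=u\}$ is null, since it meets each ray at most once. So $p$ is the probability of the increasing event.

Under Condition 3, each permutation in the group induces an orthogonal map on the span of the loadings, which we extend by the identity. The closure of these maps is a compact group $\mathbb G$, and $h(x)=\max_{U\in\mathbb G}\langle Ua_0,x\rangle$ for any one loading $a_0$. The algorithm will not need to know $\mathbb G$.

### 2.1 Measure of performance

**Definition 1.** *Let $0<\varepsilon\le1/2$. An algorithm estimates $p$ to relative error $\varepsilon$ at cost $N$ if, with probability at least $3/4$, it halts after at most $N$ evaluations of $F$ and returns a number within $\varepsilon p$ of $p$.*

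Crude Monte Carlo has cost of order $p^{-1}\varepsilon^{-2}$.

### 2.2 Two tools from Gaussian analysis

The first tool is the isoperimetric inequality of Bakry and Ledoux (1996); see also Caffarelli (2000). It states that if a probability measure $\mu$ has a log-concave density with respect to $\gamma$, then the open $\delta$-neighborhood of a Borel set $S$ has measure at least $\Phi(\Phi^{-1}(\mu(S))+\delta)$. Since $\Phi'\ge\frac12\min(\Phi,\bar\Phi)$, it has the following consequence.

**Lemma 1.** *For such a $\mu$, and Borel sets $S_1,S_2$ at distance at least $\delta$,*

$$\mu\big((S_1\cup S_2)^c\big)\ge\tfrac{\delta}{2}\min\{\mu(S_1),\mu(S_2)\}.$$

The second tool joins a rare set to a typical Gaussian point by a segment along which the likelihood is controlled.

**Lemma 2.** *Let $\gamma(S)=e^{-\Lambda}$ with $0<\Lambda<\infty$. There are jointly distributed $X\in S$, $W\sim\gamma$, and $q\ge1/2$ with*

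$$Eq=1,\qquad Var(q)=1/(2\Lambda),\qquad |X-W|\le q\sqrt{2\Lambda},$$

*and with the following property. For real $s$, put $X_s=(1-s)X+sW$ and $\ell_s=\Lambda(1-s)(1-s(2q-1))$. Then, for every Borel $g\ge0$,*

$$E\big(g(X_s)e^{-\ell_s}\big)\le\int g\,d\gamma.\tag{2}$$

*In addition, $\ell_s\le\Lambda(1-sq)_+^2$ for $s\le1$, and $\ell_s\le\Lambda(1-s)$ for $0\le s\le1$.*

*Proof of Lemma 2.* Condition a Brownian motion on $[0,1]$ to end in $S$. By Föllmer (1985), or Lehec (2013), the conditioned process equals $W_\tau+\int_0^\tau v$, where $(W_\tau)$ is a Brownian motion and $v$ is adapted. Furthermore, $N=\int_0^1v\cdot dW$ and $Q=\int_0^1|v|^2$ satisfy $EQ=2\Lambda$ and $N+Q/2=\Lambda$ almost surely.

Let $X$ be the endpoint, let $W=W_1$, and define $q$ by $Q=2\Lambda(2q-1)$. Then $N=2\Lambda(1-q)$, and the moments of $q$ follow from $EN=0$ and $EN^2=2\Lambda$. Also $|X-W|^2\le Q\le2\Lambda q^2$.

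The point $X_s$ is the endpoint under the drift $(1-s)v$, and $\ell_s=(1-s)N+(1-s)^2Q/2$. Stop the drift when $\int|v|^2$ reaches $n$. Girsanov's theorem gives equality in (2) for the stopped drift. Restricting to $\{Q<n\}$ and letting $n\to\infty$ gives (2).

Finally, the two factors of $\ell_s/\Lambda$ have mean $1-sq$, and the first is nonnegative when $s\le1$. This gives the first bound on $\ell_s$. The second follows from $2q-1\ge0$. □

## 3 SIMULATION OF DEFAULT EVENTS

From here until Corollary 10 we divide $f$, $F$, and $M$ by $u$. Thus $u=1$ and $\sigma\le1$, while $r$, $b$, and $p$ are unchanged. By the Gaussian Poincaré inequality, $Var(h(Z))\le1$.

### 3.1 A change of measure on the critical level

Fix $K\ge2$. Let $\Psi$ be a nondecreasing $K$-Lipschitz function that vanishes on $(-\infty,0]$ and is constant on $[1,\infty)$. Put

$$\psi=\Psi\circ F,\qquad\nu=e^{\psi}\gamma.$$

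The measure $\nu$ favors scenarios with a high critical level without specifying which obligors default. For a bounded Borel function $\Gamma\ge0$, one *run* consists of three steps.

1. Draw $\xi_0$ from $\gamma$.
2. Given $\xi_k=x$, toss a fair coin, and repeat until the run stops.
   - On heads, propose $y=\sqrt{1-K^{-2}}\,x+Z/K$ with a fresh $Z$. Set $\xi_{k+1}=y$ with probability $\min\{1,e^{\psi(y)-\psi(x)}\}$, and $\xi_{k+1}=x$ otherwise.
   - On tails, stop with probability $e^{-\psi(x)}$, and set $\xi_{k+1}=x$ otherwise.
3. Return $\hat\Gamma=\frac12\sum_k\Gamma(\xi_k)e^{-\psi(\xi_k)}$.

Each state needs at most one evaluation of $F$. Let $R$ be the Metropolis kernel used on heads, which is reversible for $\nu$. For bounded Borel $g$, define

$$\mathcal D(g)=\frac12\iint(g(x)-g(y))^2R(x,dy)\,\nu(dx)+\int g^2d\gamma.$$

**Lemma 3.** *We have $E\hat\Gamma=E\Gamma(Z)$, and a run has expected length $2\nu(\mathbb R^m)$. Suppose that $\Gamma$ vanishes outside a set $S$, and that*

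$$\int_Sg^2d\gamma\le\Theta\,\mathcal D(g)\tag{3}$$

*for all bounded Borel $g\ge0$. Then $E\hat\Gamma^2\le2\Theta\,E\Gamma^2(Z)$. Under Condition 3, if $\Gamma$ is $\mathbb G$-invariant, then (3) is needed only for $\mathbb G$-invariant $g$.*

*Proof of Lemma 3.* The killed chain has kernel $\mathsf P=\frac12R+\frac12(1-e^{-\psi})I$. This kernel is symmetric in $L^2(\nu)$, and $(I-\mathsf P)1=e^{-\psi}/2$ is bounded away from zero. Hence $G=\sum_{k\ge0}\mathsf P^k$ is bounded and symmetric, and $Ge^{-\psi}=2$. For bounded $\phi$,

$$E\sum_k\phi(\xi_k)=\langle e^{-\psi},G\phi\rangle_\nu=2\int\phi\,d\nu.$$

The choices $\phi=1$ and $\phi=\Gamma e^{-\psi}/2$ give the length and the mean.

With the latter choice, put $g=G\phi$. Then $\mathcal D(g)=2\langle g,(I-\mathsf P)g\rangle_\nu=\int\Gamma g\,d\gamma$. By the Markov property,

$$E\hat\Gamma^2\le2E\sum_k\phi(\xi_k)g(\xi_k)=2\mathcal D(g).$$

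The Cauchy–Schwarz inequality and (3) give $\mathcal D(g)^2\le E\Gamma^2(Z)\,\Theta\,\mathcal D(g)$, which proves the bound. Under Condition 3, $\mathsf P$ commutes with $\mathbb G$, so $g$ is invariant whenever $\Gamma$ is. □

The next lemma lets us compare the values of $g$ at nearby points. Put

$$\varrho_g(x)=10\Big(\int(g(x)-g(y))^2R(x,dy)\Big)^{1/2},\qquad\text{so that}\qquad\int\varrho_g^2\,d\nu\le200\,\mathcal D(g).\tag{4}$$

**Lemma 4.** *If $|x-x'|\le1/(2K)$, then $|g(x)-g(x')|\le\varrho_g(x)+\varrho_g(x')$.*

*Proof of Lemma 4.* Let $\rho=\sqrt{1-K^{-2}}$ and $y=\rho x+Z/K$. With probability at least $1/2$,

$$F(y)\ge\rho F(x)-2/K.$$

Under Condition 2, this holds because $\rho F(x)\le F(y)+h(-Z)/K$, and $P(h(-Z)>2)\le1/2$ by Cantelli's inequality. Under Condition 3, it holds whenever $Z$ has nonnegative inner product with a subgradient of the convex function $F$ at $\rho x$.

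By considering $v\le0$, $0<v\le1$, and $v>1$ separately, we see that $\Psi(\rho v)\ge\Psi(v)-K(1-\rho)\ge\Psi(v)-1/2$. So on the above event,

$$\psi(y)\ge\psi(x)-5/2\ge\psi(x')-3.$$

The proposal laws from $x$ and $x'$ differ by at most $K|x-x'|/\sqrt{2\pi}<1/4$ in total variation. Hence $R(x,\cdot)$ and $R(x',\cdot)$ dominate a common measure of mass at least $e^{-3}/4>1/100$. Apply the triangle inequality in $L^2$ of that measure to $g(x)-g(\cdot)$ and $g(\cdot)-g(x')$. □

### 3.2 Homogeneous fields and efficiency analysis

Blanchet, Liu, and Yang (2010) condition the field to be large at one point and weight it by the reciprocal volume of the excursion set. A smoothed form of that weight is a log-concave function of the factors. For a homogeneous field, this makes the nonconvex set $B_v$ behave like a convex set when tested against invariant functions.

**Lemma 5.** *Assume Conditions 1 and 3, and let $0\le v\le v'\le1$. Then*

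$$\gamma(B_{v'})\ge e^{-2b^2(v'-v)}\gamma(B_v),\tag{5}$$

*and every bounded $\mathbb G$-invariant Borel function $g$ satisfies*

$$Var\big(g(Z)\mid Z\in B_v\big)\le CK^2E\big(\varrho_g^2(Z)\mid Z\in B_v\big).\tag{6}$$

*Proof of Lemma 5.* Let $dU$ be the Haar probability measure on $\mathbb G$. For $\lambda>0$, define

$$\mu_\lambda(dx)=\frac{I(\langle a_0,x\rangle>v)}{\int e^{\lambda\langle Ua_0-a_0,x\rangle}dU}\,\gamma(dx).$$

The denominator is log-convex by Hölder's inequality, so $d\mu_\lambda/d\gamma$ is log-concave. For bounded invariant $g$, substitute $U^{-1}x$ for $x$ and average over $U$. This gives

$$\int g\,d\mu_\lambda=\int g(x)\,\frac{\int I(\langle Ua_0,x\rangle>v)e^{\lambda\langle Ua_0,x\rangle}dU}{\int e^{\lambda\langle Ua_0,x\rangle}dU}\,\gamma(dx)\longrightarrow\int_{B_v}g\,d\gamma\tag{7}$$

as $\lambda\to\infty$. Indeed, the ratio lies in $[0,1]$, vanishes outside $B_v$, and tends to $1$ on $B_v$.

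Since $\langle Ua_0-a_0,a_0\rangle\le0$, the denominator in $\mu_\lambda$ is nonincreasing in the direction $a_0$. The mass of $\mu_\lambda$ is therefore $\int_{bv}^\infty H\,d\Phi$, where $H$ is nondecreasing and does not depend on $v$. Its ratio to $\bar\Phi(bv)$ is nondecreasing in $v$, and by (7) the same is true of $\gamma(B_v)/\bar\Phi(bv)$. The normal hazard rate is at most $2b$ on $[0,b]$, so (5) follows.

To prove (6), let $\mu$ be $\mu_\lambda$ normalized, write $\varrho=\varrho_g$, and subtract a $\mu$-median from $g$. For each $s$, Lemma 4 shows that $\{g-\varrho>s\}$ and $\{g+\varrho<s\}$ are at distance at least $1/(2K)$. By Lemma 1,

$$\min\{\mu(g>s),\mu(g<s)\}\le(4K+1)\,\mu(|g-s|\le\varrho).$$

Multiplying by $2|s|$ and integrating over $s\in\mathbb R$, we obtain

$$\int g^2d\mu\le20K\int\varrho\,(|g|+\varrho)\,d\mu.$$

By the Cauchy–Schwarz inequality, $Var_\mu(g)\le CK^2\int\varrho^2d\mu$. The functions $1$, $g$, $g^2$, and $\varrho^2$ are bounded and invariant, so (7) yields (6). □

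**Theorem 6.** *Under Conditions 1 and 3, the first default probability $w(u)$ can be estimated to relative error $\varepsilon$ at cost $Cb^{14}\varepsilon^{-2}$, where $b=u/\sigma$.*

*Proof of Theorem 6.* Put $J=\lceil2b^2\rceil$, $K=3J$, and $w_i=\gamma(B_{i/J})$. Then $w_0\ge1/2$, and $w_{i+1}\ge w_i/e$ by (5). We estimate $w_1,\dots,w_J$ in turn.

Suppose that $0\le j<J$ and that $\hat w_1,\dots,\hat w_j$ are correct within a factor $2$. Set $\Psi(0)=0$ and

$$\Psi(i/J)=\max\{\Psi((i-1)/J),\,-\log\hat w_i\},\qquad1\le i\le j.$$

Interpolate linearly, and keep $\Psi$ constant outside $[0,j/J]$. By induction,

$$1/2\le w_ie^{\Psi(i/J)}\le2,\qquad0\le i\le j.\tag{8}$$

The increments of $\Psi$ between nodes are at most $1+2\log2<3$, so $\Psi$ is $K$-Lipschitz. Also

$$\nu(\mathbb R^m)\le1+\sum_{i<j}w_ie^{\Psi((i+1)/J)}\le CK.$$

Let $g$ be bounded and invariant, with mean $m_i$ and variance $s_i^2$ under $\gamma(\cdot\mid B_{i/J})$. By (6), (8), and (4), $s_i^2\le CK^2\mathcal D(g)$ for $i\le j$. We also have $m_0^2\le2\mathcal D(g)$ and $|m_{i+1}-m_i|\le\sqrt e\,s_i$. Therefore

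$$\int_{B_{j/J}}g^2d\gamma=w_j(m_j^2+s_j^2)\le CK^4w_j\,\mathcal D(g).$$

Take $\Gamma$ to be the indicator of $B_{(j+1)/J}$. By Lemma 3, one run is unbiased for $w_{j+1}$, has expected length at most $CK$, and has second moment at most $CK^4w_{j+1}^2$. The average of $CK^5\varepsilon^{-2}$ fresh runs has relative error at most $\varepsilon$, except with probability $1/(10J)$.

So all $J$ stages succeed with probability at least $9/10$. The expected work, counted through the first failed stage if there is one, is at most $CK^7\varepsilon^{-2}$. Markov's inequality completes the proof. □

### 3.3 Arbitrary fields and efficiency analysis

Assume Conditions 1 and 2. For a parameter $L\ge1$, we now use the explicit weight

$$\Psi(v)=L\min\Big\{1,\frac{(v-r)_+}{1-r}\Big\}^2,\qquad K=\frac{2L}{1-r}.\tag{9}$$

Since $K\ge2$, absolute constants can be absorbed into $K^C$. Define $\theta=r$ in general, and $\theta=r/(2-r)$ when $F=h$.

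Both lemmas below use one observation, which controls the fluctuations of $h(\pm W)$ and $q$ jointly. In Lemma 2, suppose that $\Lambda\ge1$. Fix a sign, a number $c\in[-2,2]$, and $\eta\in(0,1]$. Then the event

$$\Omega=\{h(\pm W)\le r+c(q-1)+\eta,\ \ q\le14\eta^{-2}\}\quad\text{satisfies}\quad P(\Omega)\ge\eta^2/14.\tag{10}$$

Indeed, $h(\pm W)-Eh(Z)-c(q-1)$ has mean zero and variance at most $(1+\sqrt2)^2<6$. By Cantelli's inequality, it is below $\eta$ with probability at least $\eta^2/7$. By Markov's inequality, the bound on $q$ fails with probability at most $\eta^2/14$.

The first lemma shows that runs are short.

**Lemma 7.** *If $1\le L\le\log(1/p)$, then $\nu(\mathbb R^m)\le K^C$.*

*Proof of Lemma 7.* We have $\nu(\mathbb R^m)=1+\int_0^Le^y\gamma(\psi>y)\,dy$. So it suffices to prove

$$\gamma(B_v)\le K^Ce^{-\alpha^2L},\qquad\text{where }r<v<1\text{ and }\alpha=\frac{v-r}{1-r}.$$

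Choose $S\subset B_v$ with $\gamma(S)=e^{-\Lambda}=\min\{\gamma(B_v),1/e\}$, so that $\gamma(B_v)\le e^{1-\Lambda}$. We may assume that $\Lambda<\alpha^2L$, and then $\alpha>L^{-1/2}$.

Apply Lemma 2 to $S$. Take $\Omega$ from (10) with the plus sign, $c=-(v-r)$, and $\eta=(v-r)/(4L)\ge K^{-3}$. For $s\ge0$, we have $(1+s)X=X_{-s}+sW$. By Condition 1 and $q\ge1/2$, on $\Omega$,

$$F(X_{-s})>v+s(v-h(W))\ge v+sq(v-r)\Big(1-\frac1{2L}\Big).$$

Consider the random interval

$$\mathcal I=\{s:\ 1+1/L\le\alpha(1+sq)\le1+2/L\}\subset[0,6/\alpha],$$

whose length is $1/(\alpha Lq)$. For $s\in\mathcal I$, we have $sq\ge(1+1/L)(1-v)/(v-r)$. Since $(1+1/L)(1-1/(2L))\ge1$, it follows that $X_{-s}\in B_1$ on $\Omega$. For these $s$ we also have

$$\ell_{-s}\le\Lambda(1+sq)^2\le\Lambda/\alpha^2+8.$$

Apply (2) at $-s$ to the indicator of $B_1$, and integrate over $s\in[0,6/\alpha]$. This gives

$$\frac{6p}{\alpha}\ge\frac{\eta^2}{14}\cdot\frac{\eta^2}{14\alpha L}\,e^{-\Lambda/\alpha^2-8}.$$

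Since $p\le e^{-L}$, we conclude that $\Lambda\ge\alpha^2L-C\log K$. □

The second lemma controls the variance and produces the exponents.

**Lemma 8.** *If $1\le L\le\log(1/p)$, then (3) holds with $S=B_1$ and $\Theta=K^Ce^{-(1-\theta)L}$.*

*Proof of Lemma 8.* We first show that, if $g\ge1$ on a Borel set $S\subset B_1$, then

$$\gamma(S)\le K^Ce^{-(1-\theta)L}\,\mathcal D(g).\tag{11}$$

Write $\gamma(S)=e^{-\Lambda}$, where we may assume $L\le\Lambda<\infty$. Apply Lemma 2 to $S$. Take $\Omega$ from (10) with the minus sign, $c=1+r$, and $\eta=1/K$.

*The weight along the segment.* For $s\in[0,1]$, put $y=sq\sqrt\Lambda$. We claim that on $\Omega$,

$$\psi(X_s)\ge(\sqrt L-\beta y)_+^2-1,\tag{12}$$

where $\beta\ge1$ is deterministic and satisfies

$$L\,\frac{\beta-1}{\beta+1}\le\theta L+C\log K.\tag{13}$$

In general, Condition 1 gives $(1-s)F(X)\le F(X_s)+sh(-W)$. So on $\Omega$,

$$F(X_s)\ge1-sq(1+r)-1/K.$$

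By (9) and $\Lambda\ge L$, this gives (12) with $\beta=(1+r)/(1-r)$. For this value, $(\beta-1)/(\beta+1)=r$.

If $F=h$, we use instead $F(X_s)\ge1-\sigma s|X-W|\ge1-\sqrt2\,\sigma y$. This gives (12) for any $\beta\ge\sigma\sqrt{2L}/(1-r)$. With $z=1/\sigma\ge1$, we have

$$e^{-L}\ge p\ge\bar\Phi(z)\ge e^{-z^2/2}/(6z),$$

and so $2L\le z^2+2\log(6z)\le5z^2$. If $z^2<2L$, it follows that $2L/z^2\le1+C(\log K)/L$. Hence in all cases we may take $\beta=(1+C(\log K)/L)/(1-r)$. The function $(\beta-1)/(\beta+1)$ is $\frac12$-Lipschitz in $\log\beta$ and equals $r/(2-r)$ at $\beta=1/(1-r)$. This proves (13).

*Comparison with the likelihood.* By Lemma 2,

$$\ell_s\le(\sqrt\Lambda-y)_+^2\le\Lambda-L+(\sqrt L-y)_+^2.$$

For every $y\ge0$,

$$(\sqrt L-y)_+^2-(\sqrt L-\beta y)_+^2\le L\,\frac{\beta-1}{\beta+1}.$$

To see this, maximize the quadratic on $[0,\sqrt L/\beta]$ and note that the left side is nonincreasing afterwards. By (12) and (13), on $\Omega$,

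$$e^{\ell_s}\le\Xi\,e^{\psi(X_s)},\qquad\text{where }\ \Xi=K^Ce^{\Lambda-(1-\theta)L}.$$

Applying (2) to $\varrho_g^2e^\psi$ and using (4), we get

$$E\big(\varrho_g^2(X_s);\Omega\big)\le200\,\Xi\,\mathcal D(g),\qquad0\le s\le1.$$

At $s^*=L/\Lambda$ we have $\ell_{s^*}\le\Lambda-L$, so (2) also gives $Eg^2(X_{s^*})\le\Xi\,\mathcal D(g)$.

*Summation along the segment.* On $\Omega$, we have $|X-X_{s^*}|\le q\sqrt{2L}\le14K^3$. Let $J=\lceil28K^4\rceil$. By Lemma 4, on $\Omega$,

$$1\le g(X)\le|g(X_{s^*})|+2\sum_{j=0}^J\varrho_g(X_{js^*/J}).$$

Squaring and integrating over $\Omega$ gives $1/(14K^2)\le CJ^2\,\Xi\,\mathcal D(g)$, which is (11).

*Truncation.* We finish with the truncation argument of Maz'ya (2011). For $g\ge0$ and $i\in\mathbb Z$, put $g_i=\min\{(g-2^i)_+,2^i\}$. These are nonnegative nondecreasing functions of $g$ that sum to $g$, so $\sum_i\mathcal D(g_i)\le\mathcal D(g)$. Applying (11) to each $2^{-i}g_i$ gives

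$$\int_{B_1}g^2d\gamma\le16\sum_i4^i\,\gamma\big(B_1\cap\{g\ge2^{i+1}\}\big)\le K^Ce^{-(1-\theta)L}\,\mathcal D(g).\qquad\square$$

**Theorem 9.** *Assume Conditions 1 and 2. Let $\theta=M/u$ in general, and $\theta=M/(2u-M)$ if $F=h$.*

*(a) Use the weight (9) with $1\le L\le\log(1/p)$, and let $\Gamma\ge0$ be bounded and vanish outside $B_u$. Then $\hat\Gamma$ is unbiased for $E\Gamma(Z)$, a run has expected length at most $K^C$, and*

$$E\hat\Gamma^2\le K^Ce^{-(1-\theta)L}E\Gamma^2(Z).$$

*(b) Without prior knowledge of $p$, one can estimate $p$ to relative error $\varepsilon$ at cost*

$$\varepsilon^{-2}\Big(\frac{2\log(1/p)}{1-M/u}\Big)^Cp^{-\theta}.$$

*Proof of Theorem 9.* Part (a) combines Lemmas 3, 7, and 8.

For (b), let $\Gamma$ be the indicator of $B_1$. Put $V_L=K^Ce^{\theta L}$, with the constant from (a). Then $Var(e^L\hat\Gamma)\le V_L$ for $L\le\log(1/p)$. For $L=1,2,\dots$, average $\lceil10^4L^2V_L\rceil$ copies of $e^L\hat\Gamma$, and stop at the first $L$ for which the average exceeds $1/4$.

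By Chebyshev's inequality, with probability at least $0.98$, every average with $L\le\log(1/p)$ is within $0.1$ of $e^Lp$. At $L=\lfloor\log(1/p)\rfloor$ we have $e^Lp>1/e$. So on this event the search stops at some $L\le\log(1/p)$ with $e^Lp\ge0.15$.

For that $L$, the relative second moment is at most $7V_L$. Hence $\lceil700V_L\varepsilon^{-2}\rceil$ fresh runs give relative error at most $\varepsilon$ with probability at least $0.99$. The expected work on all runs with $L\le\log(1/p)$ satisfies the stated bound. Markov's inequality completes the proof after increasing $C$. □

For a fixed field and $u\to\infty$, we have $\theta\to0$. Thus every increasing event of positive probability can be estimated at cost $p^{-o(1)}\varepsilon^{-2}$.

The requirement $E\sup_Tf<u$ fails when some default is typical. For loss probabilities it can be replaced by a requirement on individual default probabilities, if the loss threshold is allowed a tolerance $y$.

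**Corollary 10.** *Let $X_1,\dots,X_n$ be jointly Gaussian standard normal variables with any correlations. Let $\mathcal L=\sum_il_iI(X_i>u_i)$, where $l_i\ge0$, $\sum_il_i=1$, and $u_i\ge u\ge1$. Let $0\le\alpha<\alpha+y<1$, and suppose that*

$$r=\frac{\sqrt{2\log(1/y)}}{u}<1,\qquad p_-=P(\mathcal L>\alpha+y)>0,\qquad p_+=P(\mathcal L>\alpha)\le1/e.$$

*With probability at least $3/4$, one can obtain a number in $[(1-\varepsilon)p_-,(1+\varepsilon)p_+]$ by sorting the obligors in at most*

$$\varepsilon^{-2}\Big(\frac{2\log(1/p_-)}{1-r}\Big)^Cp_-^{-r}$$

*scenarios.*

*Proof of Corollary 10.* Put $f(i)=uX_i/u_i$, and define

$$F_s=\sup\Big\{v:\sum_il_iI(f(i)>v)>s\Big\},\qquad F=\frac1y\int_\alpha^{\alpha+y}F_s\,ds.$$

Since $F_s>u$ exactly when $\mathcal L>s$, we have $p_-\le P(F>u)\le p_+$.

The function $F$ is continuous and positively homogeneous. On each region where the order of the $f(i)$ is fixed, it equals $\sum_ic_if(i)$ for some $c$ in the polytope

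$$T'=\Big\{c:\ 0\le c_i\le l_i/y,\ \sum_ic_i=1\Big\}.$$

Integrating along segments shows that Condition 1 holds for the field $\sum_ic_if(i)$ indexed by $T'$. By convexity, the supremum $h$ of this field satisfies $e^{\lambda h}\le y^{-1}\sum_il_ie^{\lambda f(i)}$ for every $\lambda>0$. Taking expectations and optimizing over $\lambda$ gives $Eh\le\sqrt{2\log(1/y)}$. Now apply Theorem 9. □

## 4 LOWER BOUNDS

A *black-box algorithm* is told $m$, $u$, and $M$. It may evaluate $F$ at arbitrary points of $\mathbb R^m$, chosen adaptively and at random. We call it *valid* for a class of instances if, on each instance, it has relative error at most $1/2$ with probability at least $3/4$.

**Theorem 11.** *For each $\zeta\in(0,1)$ there is a constant $C_\zeta$ with the following property. Let $r,p_*\in(0,1)$ satisfy $r\log(1/p_*)\ge C_\zeta$. Consider the finite portfolios and events that satisfy Conditions 1 and 2 with $M=ru$, in one of two classes:*

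*(i) loss events $\{\sum_tl_tI(f(t)>u)\ge1\}$ with $l_t\ge0$, for which $\theta=r$;*

*(ii) first default events, for which $\theta=r/(2-r)$.*

*Every black-box algorithm valid for the class has cost at least $p_*^{-(1-\zeta)\theta}$, at $\varepsilon=1/2$, on some instance with $p\in[p_*/2,2p_*]$.*

*Proof of Theorem 11.* Let $\iota=1$ in case (i) and $\iota=0$ in case (ii). Define $c$ by $\bar\Phi(c)=p_*$, and put

$$r_0=(1-\zeta/4)r,\qquad u=\frac{c}{1-r_0},\qquad M_0=r_0u,\qquad\beta=\frac{1+\iota r_0}{1-r_0}.$$

Define $\eta>0$ by $1+\eta^2=\beta^2c^2/(c^2-4)$, and let $z=(1+\iota)M_0/\eta$. Since $(1+\iota)M_0=(\beta-1)c$,

$$z^2=\frac{(\beta-1)^2c^2(c^2-4)}{(\beta^2-1)c^2+4}\ge\frac{\beta-1}{\beta+1}c^2-5\ge(1-\zeta/2)\theta c^2-5.$$

We have $\theta\ge r/2$, and $c^2\sim2\log(1/p_*)$ as $p_*\to0$. So if $C_\zeta$ is large enough,

$$c^2>8,\qquad\eta\le\zeta M_0/4,\qquad e^{z^2/2}\ge2p_*^{-(1-\zeta)\theta}.\tag{14}$$

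Write the factors as $(x_0,x')\in\mathbb R\times\mathbb R^k$. Choose a finite symmetric subset $V$ of the sphere of radius $M_0/\sqrt k$, dense enough that

$$D(x')=\max_{v\in V}\langle v,x'\rangle\ge(1-1/k)M_0|x'|/\sqrt k.$$

The base portfolio consists of the obligors $x_0+\langle v,x'\rangle$, $v\in V$, each with exposure $1$. For a unit vector $\omega$, the enlarged portfolio also contains the obligors $x_0+\eta\langle\omega,x'\rangle+\iota\langle v,x'\rangle$, $v\in V$, each with exposure $1/|V|$. The critical levels for a loss of at least $1$ are

$$F_0=x_0+D(x'),\qquad F_\omega=x_0+\max\{D(x'),\ \eta\langle\omega,x'\rangle-\iota D(x')\}.$$

When $\iota=0$, the added obligors coincide, and both events are first default events.

Let $k\to\infty$. Then $D\to M_0$ in probability, so the base probability tends to $p_*$. Uniformly in $\omega$, the probability that all added obligors default tends to

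$$\bar\Phi\big(\sqrt{c^2-4}\big)\ge e^2p_*.$$

For large $k$, the enlarged probability is therefore more than three times the base probability, and both are below $1/e$. By (14), both portfolios have $Eh(Z)\le M_0+\eta\le ru$ and $\limsup\sigma^2\le1+\eta^2<u^2$. So both belong to the class when $k$ is large.

At a fixed point, $F_\omega\ne F_0$ requires $\sqrt k\langle\omega,x'\rangle>(1-1/k)z|x'|$. For uniformly distributed $\omega$, the probability of this is the same for all $x'\ne0$ and tends to $\bar\Phi(z)$. For large $k$ it is at most $e^{-z^2/2}$.

Suppose the algorithm has cost $N$ on the base portfolio. Consider the event that it halts within $N$ evaluations and returns at most $3/2$ times the base probability. This event has probability at least $3/4$ under $F_0$, and at most $1/4$ under each $F_\omega$. Run the algorithm on $F_0$ and $F_\omega$ with the same random numbers. For uniform $\omega$, the first $N$ answers differ with probability at most $Ne^{-z^2/2}$. Hence $N\ge e^{z^2/2}/2$, and (14) completes the proof. □

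In case (ii), the proof also works with $V$ equal to the whole sphere. The base portfolio is then homogeneous. So the polynomial bound of Theorem 6 is lost if even one unknown obligor may be added.

For the next result we assume that, for some $c_0>0$ and all large $k$, no bounded-error randomized algorithm detects a $k$-clique in $N$-vertex graphs in time $O(N^{c_0k})$. This is a standard consequence of the randomized exponential time hypothesis; see Chen et al. (2006).

**Theorem 12.** *Under this assumption there is $c>0$ such that, for every rational $r\in(0,1)$, the following task cannot be performed in time $p^{-cr}$ times a polynomial in the input length. The input consists of rational loadings of a finite portfolio and integers $u$ and $k'$, satisfying Conditions 1 and 2 with $M=ru$. The task is to estimate the probability $p$ of at least $k'$ defaults to relative error $1/2$, with probability at least $3/4$.*

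*Proof of Theorem 12.* Take a graph on $\{1,\dots,N\}$, with $N$ large. Use the factors $x_0$ and $x'=(x_*,x_1,\dots,x_N)$. For each vertex $i$ and each nonadjacent pair $\{i,j\}$, define the forms

$$\lambda_i=3x_i-2x_*,\qquad\lambda_{ij}=4x_*-3x_i-3x_j.$$

Each form $\lambda$ gives an obligor $x_0+\eta\lambda$, with parameters

$$s=\big\lceil2\sqrt{\log(N+1)}\,\big\rceil,\qquad u=\big\lceil s\sqrt{410(k+1)/r}\,\big\rceil,\qquad\eta=\frac{ru}{10s}.$$

Let $k'$ be $k$ plus the number of nonadjacent pairs. Each form is bounded by $10\|x'\|_\infty$ in absolute value, and the Gaussian mean of $\|x'\|_\infty$ is at most $s$. Hence $Eh(Z)\le ru$. Also $\sigma/u\to0$ as $N\to\infty$, so $\sigma\le u$ and, by Chebyshev's inequality, $p\le1/e$.

The cube $\mathcal C=[-s,s]^{N+1}$ has Gaussian measure at least $1/2$. All obligors default when $x_0>2u$ and $x'\in\mathcal C$. Therefore $p\ge\bar\Phi(2u)/2$, and

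$$r\log(1/p)\le Ck\log N.\tag{15}$$

Suppose that $x_0\le u$ and that at least $k'$ obligors default. Every defaulting obligor then has a positive form. If $n'$ pair obligors survive, at least $k+n'$ vertex obligors default. Since $\lambda_i+\lambda_j+\lambda_{ij}=0$, these vertices contain at most $n'$ nonadjacent pairs. Deleting one vertex from each such pair leaves a clique of size at least $k$. So $p\le\bar\Phi(u)$ if the graph has no $k$-clique.

If the graph has a $k$-clique, let $x^\circ$ equal $1$ in the coordinate $*$ and on the clique, and $0$ elsewhere. At $x^\circ$, there are $k'$ forms that are at least $1$. On $20sx^\circ+\mathcal C$, these forms are at least $10s$. By the symmetry of $\mathcal C$, this set has measure at least $\frac12e^{-200s^2(k+1)}$. Hence

$$p\ge\tfrac12e^{-200s^2(k+1)}\bar\Phi((1-r)u)\ge\tfrac12e^{ru^2/2-200s^2(k+1)}\bar\Phi(u)>4\bar\Phi(u).$$

An estimate of $p$ thus decides whether there is a $k$-clique. By (15), it does so in time $O(N^{c_1+Cck})$, where $c_1$ does not depend on $k$. This contradicts the assumption when $c=c_0/(2C)$ and $k$ is large. □

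## 5 IMPLEMENTATION AND EXAMPLES

One step of the chain needs a fresh Gaussian vector, a linear combination, and one evaluation of $F$. The cost bounds therefore give running times whenever $F$ can be computed efficiently. We have not optimized the polynomial factors, and we make no claim about practical performance.

**Example 13** (exponentially large portfolios). *Let*

$$f(t)=\sum_{i=1}^d(Z_{2i-1}\cos t_i+Z_{2i}\sin t_i),\qquad t\in[0,2\pi]^d.$$

*The cases $d=2,3$ are test problems of Blanchet, Liu, and Yang (2010). The field is homogeneous, and its supremum takes $O(d)$ operations. Theorem 6 gives an operation count polynomial in $d$, $u$, and $1/\varepsilon$ jointly, for $u\ge\sqrt d$. The same holds for $f(\pi)=\sum_iZ_{i\pi(i)}$ on the $d!$ permutations of $\{1,\dots,d\}$, whose supremum is an assignment problem.*

**Example 14** (part of a homogeneous portfolio). *Let $f$ be a continuous stationary field on a torus $T$, let $u\ge\sigma$, and let $T'\subset T$ be closed with relative volume $\kappa>0$. A uniform translate of $T'$ contains any given point with probability $\kappa$, so $P(\sup_{T'}f>u)\ge\kappa w(u)$. Using the indicator of this smaller event as $\Gamma$ in the last stage of Theorem 6 can only decrease the second moment. Its probability can therefore be estimated with $Cb^{14}\kappa^{-2}\varepsilon^{-2}$ evaluations of the two suprema.*

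**Example 15** (high correlations). *Let $n$ obligors have unit variances and pairwise correlations at least $\rho\ge0$. By Slepian's inequality we may take $M=\sqrt{2(1-\rho)\log n}$. For $n=10^4$, $\rho=0.95$, and $u=4$, Theorem 9 gives an exponent below $1/4$ for every increasing event with $0<p\le1/e$.*
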